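\documentclass[a4paper]{article}
\usepackage[top=1in, bottom=1.25in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem*{main}{Main Theorem}

\begin{document}

\title{A Short Proof of the Tight Additive Bounds\\ for Truthfully Locating One Facility on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One facility is to be placed on $[0,1]$ to serve $n\ge 2$ strategic agents, so as to minimize its expected distance from the farthest agent. Golomb and Tzamos proved that the best worst-case additive error of a truthful mechanism is $1/6$ with randomization and $1/4$ without it.

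We give a short, self-contained proof of this theorem. Both upper bounds come from one calculation with no cases, applied to a coin toss between two phantom voters. The randomized lower bound needs no structure theory, since a rescaled argument of Procaccia and Tennenholtz gives it directly.

The proof also strengthens the theorem: the error $1/6$ is attained by a \emph{universally} truthful mechanism that uses one random bit and always chooses a point between the extreme reports.
\end{abstract}

\section{Introduction}

A planner asks a group of agents where on the interval $[0,1]$ they would like a facility, and then builds it. The agent who is worst off is served best by the midpoint of the two extreme answers. This rule invites lies. For example, if two agents live at $1/3$ and $2/3$, the first can bring the facility to her door by answering $0$, and the second by answering $1$. A \emph{truthful} mechanism, under which lying never helps, must therefore sometimes miss the midpoint.

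Golomb and Tzamos \cite{GT} measured this loss by the \emph{additive error}: the largest amount by which the expected maximum distance exceeds the optimal one. Their main result determines it exactly.

\begin{main}[{\cite[Theorems 5, 12, 15 and 17]{GT}}]
Consider one facility on $[0,1]$, any number $n\ge2$ of agents, and the maximum cost objective. The smallest additive error of a randomized mechanism that is truthful in expectation is $1/6$. The smallest additive error of a deterministic truthful mechanism is $1/4$.
\end{main}

The example above contains both halves of a proof of the randomized statement. The two lies force an error of $1/6$, and a coin toss between the points $1/3$ and $2/3$, moved into the range of the reports if necessary, achieves it.

\subsection{Our Contributions}

We prove all four bounds for every $n\ge2$, without relying on any outside result. Figure~\ref{fig:compare} compares the proofs with the original ones.

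\begin{itemize}
\item \emph{Upper bounds.} This is the new part. Our mechanism tosses a fair coin between $a$ and $1-a$, and takes the nearest point in the interval spanned by the reports. For $0\le a\le 1/2$ its error is at most $\frac12\max\{a,1-2a\}$. The choice $a=1/3$ gives $1/6$. The choice $a=1/2$ makes the coin irrelevant and gives $1/4$. The mechanism is truthful for each outcome of the coin, so universal truthfulness costs nothing in additive error.

\item \emph{Lower bounds.} Here the ideas are known. For the randomized bound, we observe that the argument of Procaccia and Tennenholtz for the approximation ratio \cite[Theorem 3.4]{PT}, scaled to fit $[0,1]$, gives exactly $1/6$. It replaces all three reductions used in \cite{GT}. The deterministic argument is that of \cite{PT,GT}, included for completeness.
\end{itemize}

The shortest proof we can assemble from earlier work has these same lower bounds, but takes its upper bounds from two unrelated mechanisms, BLRC and phantom-half \cite{GT}. Each needs its own truthfulness proof and its own error calculation. For BLRC, truthfulness rests on a further theorem of \cite{PT}, which weighs a liar's gain in one outcome against her loss in another. Our proof has one error calculation and one truthfulness argument, and the latter is the one already needed for phantom-half.

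\begin{figure}[ht]
\centering\small
\begin{tabular}{|l|p{4.7cm}|p{3.9cm}|}
\hline
Bound & Proof in \cite{GT} & Proof here\\ \hline
Randomized, $\ge 1/6$ & Reductions to two agents, to five possible outputs and to symmetric mechanisms, then a calculation & One chain of inequalities, after \cite{PT} (Theorem~\ref{thm:ranLB})\\ \hline
Randomized, $\le 1/6$ & BLRC: a theorem of \cite{PT} and two lemmas & Two phantoms (Theorem~\ref{thm:ranUB})\\ \hline
Deterministic, $\ge 1/4$ & Two profiles & The same (Theorem~\ref{thm:detLB})\\ \hline
Deterministic, $\le 1/4$ & Phantom-half: three cases & Set $a=1/2$ (Theorem~\ref{thm:detUB})\\ \hline
\end{tabular}
\caption{The four bounds and what their proofs use.}
\label{fig:compare}
\end{figure}

The Main Theorem no longer needs BLRC. Since \cite[Theorem 12]{GT} is stated for that particular mechanism, the appendix gives a short proof of this statement too.

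\subsection{Related Work}

Medians with phantom voters were introduced by Moulin \cite{Moulin}, and their truthfulness is classical. The rule we use, the median of the two extreme reports and a fixed point, is phantom-half when the point is $1/2$ \cite{GT}, and is the MinMaxP mechanism of Agrawal et al.\ \cite{ABGOT} when the point is a prediction. Lotteries over phantom rules were studied for proportional fairness by Aziz et al.\ \cite{ALSW}.

For the maximum cost on the real line, Procaccia and Tennenholtz \cite{PT} showed that the best approximation ratio is $2$ for deterministic mechanisms and $3/2$ for randomized ones. The latter is attained by their left-right-center (LRC) mechanism. Br\^anzei and Procaccia \cite[Theorem 7]{BP} showed that no countable lottery over deterministic truthful mechanisms has a ratio below $2$ there, in contrast with what we find for the additive error. The additive bounds of \cite{GT} are discussed in \cite{ML} and in the survey \cite{survey}.

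The constructions closest to ours are due to Walsh, who considers other objectives on $[0,1]$. To approximate the minimum utility within a ratio of $4/3$, he truncates the extreme reports to $[1/3,2/3]$ and then runs LRC (\cite{W24}; see \cite[Section 5]{W25b}). Whenever the interval spanned by the reports meets $[1/3,2/3]$, his truncated extremes are our two outputs for $a=1/3$. We omit their midpoint, which is what makes truthfulness immediate. In work on the Gini index, he opens two facilities at the two points between which we randomize \cite[Section 5]{W25a}, and proves a lower bound using the deviation from $(1/3,2/3)$ to $(1/3,1)$ \cite[Theorem 10]{W25a}. Finally, our mechanism with $a=0$ is the left-right mechanism of Barak and Talgam-Cohen \cite{BT}. We know of no earlier proof that a universally truthful mechanism attains the additive error $1/6$.

\section{Model}

There are $n\ge2$ agents, whose locations form a \emph{profile} $\bx=(x_1,\dots,x_n)\in[0,1]^n$. We write $x_L=\min_i x_i$ and $x_R=\max_i x_i$, and call $x_C=(x_L+x_R)/2$ the \emph{center} of $\bx$. A \emph{mechanism} $M$ assigns to each profile a point $M(\bx)\in[0,1]$, which may be random. The \emph{cost} of a point $p$ is $\cost_p(M,\bx)=\E|M(\bx)-p|$.

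The mechanism is \emph{truthful} (in expectation) if $\cost_{x_i}(M,\bx)\le\cost_{x_i}(M,\bx')$ whenever $\bx'$ differs from $\bx$ only in coordinate $i$. It is \emph{universally truthful} if it is a lottery, independent of the reports, over deterministic truthful mechanisms. Taking expectations shows that such a mechanism is truthful.

The \emph{additive error} of $M$ is $\delta_M=\sup_{\bx}\delta_M(\bx)$, where\footnote{We use the expected maximum distance, as the proofs in \cite{GT} do. The formula in the model section of \cite{GT} reads instead as the maximum expected distance. That is a different objective, for which a coin toss between $x_L$ and $x_R$ is truthful and has no error \cite[Theorem 6]{BT}.}
\[
\delta_M(\bx)=\E\Big[\max_i|M(\bx)-x_i|\Big]-\min_{y\in[0,1]}\max_i|y-x_i| .
\]
As in \cite{PT,GT}, we use the fact that the error is the cost of the center.

\begin{observation}\label{obs:center}
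For every mechanism $M$ and profile $\bx$, we have $\delta_M(\bx)=\E|M(\bx)-x_C|$.
\end{observation}

\begin{proof}
For every point $y$,
\begin{equation}\label{eq:center}
\max_i|y-x_i|=\max\{y-x_L,\;x_R-y\}=\frac{x_R-x_L}{2}+|y-x_C| .
\end{equation}
So the optimal value is $(x_R-x_L)/2$, and the point $y$ exceeds it by $|y-x_C|$.
\end{proof}

\section{Locating a Single Facility}

In the lower bounds, $\langle p,q\rangle$ denotes the $n$-agent profile $(p,q,\frac12,\dots,\frac12)$. If $p\le\frac12\le q$, its center is $(p+q)/2$.

\subsection{Randomized Mechanisms}

We begin with the lower bound, which uses the two lies from the introduction.

\begin{theorem}\label{thm:ranLB}
For $n\ge2$, every mechanism $M$ that is truthful in expectation has $\delta_M\ge 1/6$.
\end{theorem}

\begin{proof}
Let $\bx=\langle\frac13,\frac23\rangle$. The profiles $\langle0,\frac23\rangle$ and $\langle\frac13,1\rangle$ have centers $\frac13$ and $\frac23$, and arise from $\bx$ by a misreport of agent $1$ and of agent $2$ respectively. Hence
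\begin{align*}
2\delta_M&\ge\cost_{1/3}\big(M,\langle0,\tfrac23\rangle\big)+\cost_{2/3}\big(M,\langle\tfrac13,1\rangle\big)
&&\text{(Observation~\ref{obs:center})}\\
&\ge\cost_{1/3}(M,\bx)+\cost_{2/3}(M,\bx)
&&\text{(truthfulness)}\\
&\ge\tfrac13
&&\text{(triangle inequality).}\qedhere
\end{align*}
\end{proof}

The following mechanism matches this bound.

\begin{definition}[Two-phantom mechanism]
For $t\in[0,1]$, let $P_t(\bx)$ be the median of $x_L$, $t$ and $x_R$, that is, the point of $[x_L,x_R]$ nearest to $t$. For $a\in[0,\frac12]$, the mechanism $T_a$ runs $P_a$ or $P_{1-a}$, each with probability $\frac12$.
\end{definition}

\begin{theorem}\label{thm:ranUB}
For every $a\in[0,\frac12]$, the mechanism $T_a$ is universally truthful and has additive error at most $\frac12\max\{a,1-2a\}$. In particular, $T_{1/3}$ has additive error at most $1/6$.
\end{theorem}

\begin{proof}
To see that $P_t$ is truthful, let $y=P_t(\bx)$ and consider an agent with $x_i\ne y$; by symmetry, $x_i<y$. Then $x_L<y$, and since $y$ is the median, both $t$ and $x_R$ are at least $y$. The report $x_R$ thus belongs to another agent. Whatever agent $i$ reports, $t$ and the rightmost report remain at least $y$, and so does the median. She cannot gain.

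For the error, let $u=P_a(\bx)$ and $v=P_{1-a}(\bx)$. The nearest-point map onto $[x_L,x_R]$ preserves order, does not increase distances, and sends $0,\,a,\,1-a,\,1$ to $x_L,\,u,\,v,\,x_R$. Therefore the outer gaps $u-x_L$ and $x_R-v$ lie in $[0,a]$, and the middle gap $v-u$ lies in $[0,1-2a]$. By Observation~\ref{obs:center} and the identity $|\alpha|+|\beta|=\max\{|\alpha+\beta|,|\alpha-\beta|\}$,
\begin{align*}
2\delta_{T_a}(\bx)&=|u-x_C|+|v-x_C|\\
&=\max\big\{\,|(u-x_L)-(x_R-v)|,\;v-u\,\big\}\;\le\;\max\{a,\,1-2a\}.\qedhere
\end{align*}
\end{proof}

\subsection{Deterministic Mechanisms}

\begin{theorem}\label{thm:detLB}
For $n\ge2$, every deterministic truthful mechanism $M$ has $\delta_M\ge1/4$.
\end{theorem}

\begin{proof}
Let $y=M(\langle0,1\rangle)$; by symmetry, assume $y\ge\frac12$. In the profile $\langle0,y\rangle$, agent $2$ can obtain cost $0$ by reporting $1$, so truthfulness forces $M(\langle0,y\rangle)=y$. The center of this profile is $y/2$, so by Observation~\ref{obs:center} the error is $y/2\ge\frac14$.
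\end{proof}

\begin{theorem}\label{thm:detUB}
The deterministic mechanism $P_{1/2}$ (phantom-half) is truthful and has additive error at most $1/4$.
\end{theorem}

\begin{proof}
This is Theorem~\ref{thm:ranUB} with $a=\frac12$, since $T_{1/2}=P_{1/2}$.
\end{proof}

Theorems \ref{thm:ranLB}, \ref{thm:ranUB}, \ref{thm:detLB} and \ref{thm:detUB} together prove the Main Theorem.

\section{Discussion and Open Problems}

The proof gives the two constants a common source. One phantom cuts the interval into two equal parts, two phantoms cut it into three, and in each case the error is half the length of a part. It also shows why the randomized bounds meet. On all three profiles of Theorem~\ref{thm:ranLB}, the mechanism $T_{1/3}$ returns the same lottery over $1/3$ and $2/3$. It ignores both lies, and every inequality in that proof becomes an equality.

We have not revisited the extensions to several facilities in \cite{GT}, where Observation~\ref{obs:center} does not apply. It would be interesting to know whether universally truthful mechanisms attain the optimal additive error there as well, or on other bounded networks such as cycles and trees.

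\begin{thebibliography}{99}

\bibitem{ABGOT}
P.~Agrawal, E.~Balkanski, V.~Gkatzelis, T.~Ou, and X.~Tan.
Learning-augmented mechanism design: Leveraging predictions for facility location.
In \emph{ACM Conference on Economics and Computation}, 2022.

\bibitem{ALSW}
H.~Aziz, A.~Lam, M.~Suzuki, and T.~Walsh.
Random Rank: The one and only strategyproof and proportionally fair randomized facility location mechanism.
arXiv:2205.14798, 2022.

\bibitem{BT}
Z.~Barak and I.~Talgam-Cohen.
Ex-ante versus ex-post: Egalitarian facility location mechanism design.
arXiv:2608.14499, 2026.

\bibitem{BP}
S.~Br\^anzei and A.~D. Procaccia.
Verifiably truthful mechanisms.
arXiv:1412.0056, 2014.

\bibitem{survey}
H.~Chan, A.~Filos-Ratsikas, B.~Li, M.~Li, and C.~Wang.
Mechanism design for facility location problems: A survey.
arXiv:2106.03457, 2021.

\bibitem{GT}
I.~Golomb and C.~Tzamos.
Truthful facility location with additive errors.
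arXiv:1701.00529, 2017.

\bibitem{ML}
V.~Menon and K.~Larson.
Mechanism design for locating a facility under partial information.
arXiv:1905.09230, 2019.

\bibitem{Moulin}
H.~Moulin.
On strategy-proofness and single peakedness.
\emph{Public Choice}, 35(4):437--455, 1980.

\bibitem{PT}
A.~D. Procaccia and M.~Tennenholtz.
Approximate mechanism design without money.
\emph{ACM Transactions on Economics and Computation}, 1(4), Article 18, 2013.

\bibitem{W24}
T.~Walsh.
Approximate mechanism design for facility location with multiple objectives.
In \emph{European Conference on Artificial Intelligence}, 2024.

\bibitem{W25a}
T.~Walsh.
Equitable mechanism design for facility location.
arXiv:2506.10460, 2025.

\bibitem{W25b}
T.~Walsh.
Mechanism design for facility location using predictions.
arXiv:2508.03818, 2025.

\end{thebibliography}

\appendix
\section{Analysis of the BLRC Mechanism}

Nothing above depends on this appendix. The LRC mechanism \cite{PT} returns $x_L$, $x_R$ and $x_C$ with probabilities $\frac14$, $\frac14$ and $\frac12$. The BLRC mechanism \cite{GT} runs LRC with probability $\frac23$, and otherwise returns the point $\frac12$.

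\begin{theorem}[{\cite[Theorem 12]{GT}}]
The mechanism BLRC satisfies $\delta_{\mathrm{BLRC}}\le1/6$ and is truthful in expectation.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:center} and \eqref{eq:center},
\[
\delta_{\mathrm{BLRC}}(\bx)=\frac13\Big(\frac{x_R-x_L}{2}+\big|\tfrac12-x_C\big|\Big)=\frac13\max_i\big|\tfrac12-x_i\big|\le\frac16 .
\]
A constant mechanism is truthful, so it remains to check LRC. For any reported profile $\bz$ and any point $p$, the triangle inequality and \eqref{eq:center} give
\[
\cost_p(\mathrm{LRC},\bz)\ge\frac{z_R-z_L}{4}+\frac{|p-z_C|}{2}=\frac12\max_j|p-z_j| ,
\]
with equality when $p\in[z_L,z_R]$. An agent $i$ located at $p$ therefore has cost at least $\frac12\max_{j\ne i}|p-z_j|$ whatever she reports, and exactly this cost when she reports $p$.
\end{proof}

\end{document}
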